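# CascadeEC: tight limits of error compensation for stationary variance reduced algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation allows variance reduced algorithms to run on compressed messages. For STORM with two stored errors, Tang, Li, Liu and Yan (2021) state that bounded compression errors add a term of order $T^{-6/7}$ to the averaged squared gradient norm after $T$ rounds. We determine the best possible order of this term. We use their model of smooth non-convex losses and worst-case bounded errors, consider methods with constant coefficients, and work in a parameter range that contains every sufficiently large $T$.

For the STORM update, no rule based on past errors does better than $T^{-4/5}$, even with unlimited nonlinear memory, and one stored error already attains this order. The stated bound therefore fails. We then consider linear methods that use $m$ past errors, $p$ gradient differences and an arbitrary time-invariant model update. Their optimal exponent is $2(m+k)/(2(m+k)+1)$, where $k=\min\{p,m\}$, and a new algorithm, CascadeEC, attains it. With two stored errors, redesigning the model update gives exactly $6/7$, and also redesigning the message gives exactly $8/9$.

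## 1 Introduction

Compressing messages makes distributed training cheaper but perturbs every update. Error compensation adds past compression errors to later messages so that the perturbations cancel over time (Seide et al., 2014; Stich et al., 2018). Tang et al. (2021) designed ErrorCompensatedX, a rule with two stored errors, for gradient estimators built from a moving average. For STORM with $n$ workers, noise level $\sigma$ and compression errors of size $\epsilon$, they state

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\lesssim
\underbrace{\Big(\frac{\sigma}{nT}\Big)^{2/3}+\frac1T}_{\mathcal R_{\rm uncompressed}}
+\underbrace{\Big(\frac{\epsilon^2}{nT^6}\Big)^{1/7}}_{\mathcal R_\epsilon}. \tag{1}
$$

The last term determines how much error can be tolerated before variance reduction loses its rate. This leads to our question: **how small can $\mathcal R_\epsilon$ be, and which part of the algorithm limits it?**

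We answer it for the criterion in (1) and for constant coefficients. The lower bounds hold in the range (6) below, which contains all large $T$ when the other parameters are fixed. Our contributions are the following.

- We prove that the STORM update itself is a bottleneck. Its compression term is at least of order $(\epsilon^2/(n^2T^4))^{1/5}$ for every tuning and every rule based on past errors. One-step compensation of the message matches this bound. Hence (1) cannot hold with a constant independent of $\epsilon$.
- We prove a lower bound for all stationary linear methods with $m$ past errors and $p$ gradient differences, as defined in Section 3.1. The model update may have unlimited memory and need not be stable.
- We propose CascadeEC, which matches the lower bound for all $m,p\ge1$, up to a factor depending only on $m$. With two stored errors and the same gradient evaluations per round as STORM, it improves on (1).

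| What may be redesigned | Optimal $\mathcal R_\epsilon$ | Largest order of $\epsilon$ that keeps the rate $T^{-2/3}$ |
|---|---|---|
| The compensation rule, with any memory | $(\epsilon^2/(n^2T^4))^{1/5}$ | $T^{1/3}$ |
| A linear two-step rule and the model update | $(\epsilon^2/(n^2T^6))^{1/7}$ | $T^{2/3}$ |
| The same, and the weights of gradient differences | $(\epsilon^2/(n^4T^8))^{1/9}$ | $T$ |

*Table 1: Three ways to modify compensated STORM. Smoothness and the initial gap are treated as constants, as are $n$ and $\sigma$ in the last column.*

## 2 Related Works

**Variance Reduced Optimization.** SARAH (Nguyen et al., 2017) tracks the gradient through differences computed on a common sample. STORM (Cutkosky and Orabona, 2019) combines these differences with a moving average. Arjevani et al. (2023) show that the rate $T^{-2/3}$ is optimal without compression under mean-squared smoothness. Our upper bound builds on the usual descent analysis of these methods. Viewing a stationary optimizer as a linear system follows Lessard et al. (2016) and Arjevani et al. (2016).

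**Communication Efficient Optimization.** With bounded errors, compensated SGD has a compression term of order $T^{-2/3}$ (Tang et al., 2019; Sahu et al., 2021). Fatkhullin et al. (2023) and Gao et al. (2025) treat such errors for momentum and accelerated methods. The closest work to ours is Tang et al. (2021). We know of no stronger claim than (1), and no matching lower bound, for variance reduction in their model.

Another line of work bounds the error relative to the size of the message. It includes compensated versions of STORM (Fatkhullin et al., 2023; Sadiev et al., 2025), lower bounds (Huang et al., 2022), and tight analyses of particular methods (Berg Thomsen et al., 2025, 2026). Those results do not determine the dependence on $\epsilon$ in (1).

Our algorithm uses three known ideas. Cancelling errors to higher order is the principle of sigma-delta quantization (Daubechies and DeVore, 2003). Combining a noisy signal with its noisy increments is complementary filtering (Higgins, 1975). Repeated momentum was used with error feedback by Fatkhullin et al. (2023).

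## 3 Algorithm Design

### 3.1 Background

We minimize $f=\frac1n\sum_{i=1}^nf_i$, where $f_i(x)=\mathbb E F(x;\xi^{(i)})$ and the workers may have different data distributions. In round $t\ge1$, worker $i$ draws a fresh sample and computes

$$
g_t^{(i)}=\nabla F(x_t;\xi_t^{(i)}),\qquad d_t^{(i)}=g_t^{(i)}-\nabla F(x_{t-1};\xi_t^{(i)}).
$$

In round $0$, both vectors equal an average of $B_0$ stochastic gradients at $x_0$. All sequences vanish at negative times.

A **stationary $(p,m)$-method**, with $1\le p\le\infty$ and $1\le m<\infty$, consists of a message, a compensation rule and a model update:

$$
\mathscr A_t^{(i)}=g_t^{(i)}+\sum_{0\le j<p}\Lambda_jd_{t-j}^{(i)}, \tag{2}
$$

$$
e_t^{(i)}=\sum_{j=1}^m\big(b_je_{t-j}^{(i)}+c_j\delta_{t-j}^{(i)}\big),\qquad \sum_{j=1}^m|b_j|\le1, \tag{3}
$$

$$
x_{t+1}=x_0-\sum_{s=0}^tK_{t-s}q_s. \tag{4}
$$

Worker $i$ compresses $\Delta_t^{(i)}=\mathscr A_t^{(i)}+e_t^{(i)}$. The server is node $0$. It forms $\Delta_t^{(0)}=\frac1n\sum_{i\ge1} C[\Delta_t^{(i)}]+e_t^{(0)}$ and broadcasts $q_t=C[\Delta_t^{(0)}]$. Each node records its error $\delta_t^{(i)}=\Delta_t^{(i)}-C[\Delta_t^{(i)}]$.

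The real coefficients and $B_0$ may depend on $T$, $n$ and the constants in Assumptions 1 and 2. As in Tang et al. (2021), the gradient in (2) has weight one while differences may be amplified. Some normalization is necessary, since otherwise rescaling the whole message would make bounded errors negligible.

Let $z$ denote the delay operator. A power series $P=\sum_jP_jz^j$ acts on a sequence by $(Pw)_t=\sum_jP_jw_{t-j}$, and we identify a series with its coefficient sequence. A moving average is

$$
M_\alpha=\frac{\alpha}{1-(1-\alpha)z}.
$$

We describe a method by $K(z)$, $\Lambda(z)$ and

$$
a=1+(1-z)\Lambda,\qquad D=1-\sum_jb_jz^j,\qquad N=D-\sum_jc_jz^j .
$$

**STORM** has $p=1$, $\Lambda_0=(1-\alpha)/\alpha$ and

$$
v_t=(1-\alpha)v_{t-1}+\alpha q_t,\qquad x_{t+1}=x_t-\gamma v_t .
$$

Thus $a=M_\alpha^{-1}$ and $K=\gamma M_\alpha/(1-z)$. **ErrorCompensatedX**, with constant $\alpha$ and low-pass parameter $\beta\in(0,1]$, is the case $m=2$ of (3) with $b_1=1-\beta$, $b_2=0$, $c_1=\beta(2-\alpha)$ and $c_2=-\beta(1-\alpha)$.

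### 3.2 Proposed CascadeEC

We first explain informally what limits STORM. The newest error moves the model by $\gamma\alpha\delta_t$ before any rule can react. This displacement is small, but STORM measures every displacement through a noisy gradient difference and retains the resulting noise for about $1/\alpha$ rounds. For $L$-smooth losses, the accumulated variance can be of order $L^2\gamma^2\alpha\epsilon^2/n$. It is sampling noise, so adding back compression errors does not remove it.

The remedy is to filter the error further before it reaches the model. CascadeEC passes the broadcast through $m$ moving averages. Of these, $k$ have a long window, and the gradient differences in the message cancel their lag. The other $m-k$ have a window short enough that their lag is harmless.

> **Algorithm 1: CascadeEC$(k,m)$**
>
> **Input:** integers $1\le k\le m$, a number $\tau\ge1$, and the constants $L,R,\sigma$ of Assumption 1.
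>
> 1. Set $\alpha=1/(n\tau^2)$, $\theta=1/\tau$, $\gamma=1/(5mL\tau)$ and $B_0=\lceil\sigma^2\tau/(LR)\rceil$.
> 2. Set $\Lambda=(M_\alpha^{-k}-1)/(1-z)$, $D=1$ and $N=(1-(1-\alpha)z)^k(1-z)^{m-k}$.
> 3. For $t=0,\dots,T-1$:
>    - **On worker $i$:** compute (2) and (3), send $C[\Delta_t^{(i)}]$, and record the error.
>    - **On the server:** compute (3), broadcast $q_t$, and record the error.
>    - **On worker $i$:** compute $v_t=(M_\theta^{m-k}M_\alpha^kq)_t$ and set $x_{t+1}=x_t-\gamma v_t$.

The polynomial $\Lambda$ has degree less than $k$, so this is a stationary $(k,m)$-method. CascadeEC$(1,2)$ is STORM with ErrorCompensatedX ($\beta=1$) followed by one more moving average. With $\lambda=(1-\alpha)/\alpha$, CascadeEC$(2,2)$ reads

$$
\mathscr A_t=g_t+2\lambda d_t+\lambda^2(d_t-d_{t-1}),\qquad
e_t=2(1-\alpha)\delta_{t-1}-(1-\alpha)^2\delta_{t-2},\qquad v=M_\alpha^2q.
$$

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $m$.

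## 4 Theoretical Analysis

We first give matching bounds for general stationary methods and then turn to STORM. All proofs are in the Supplementary.

### 4.1 Optimal Rate of General Algorithms

Let $L,R,\sigma,\epsilon>0$.

**Assumption 1.** We have $f(x_0)-\inf f\le R$, and the following hold.

1. **Smoothness:** every $\nabla F(\cdot;\xi)$ is $L$-Lipschitz.
2. **Sampling:** samples are independent across workers and independent of earlier rounds. For all $x$ and $i$, the vector $\nabla F(x;\xi^{(i)})$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 2.** For all $t$ and $0\le i\le n$, we have $\mathbb E\|\delta_t^{(i)}\|^2\le\epsilon^2$.

Assumption 2 restricts only the size of the errors. The compressor may be biased and may vary between nodes and rounds. For a given method, define

$$
\operatorname{Err}=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,
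$$

where the supremum is over all problems and compressors satisfying both assumptions.

**Theorem 1.** For every $\tau\ge1$ and $T\ge1$, CascadeEC$(k,m)$ satisfies

$$
\operatorname{Err}\le\frac{25mLR\tau}{T}+\frac{5\sigma^2}{n^2\tau^2}+\frac{5\cdot4^m\epsilon^2}{n^{2k}\tau^{2m+2k}} .
$$

The terms are balanced by

$$
\tau_{k,m}=\max\left\{1,\ \Big(\frac{\sigma^2T}{n^2LR}\Big)^{1/3},\ \Big(\frac{\epsilon^2T}{n^{2k}LR}\Big)^{\frac1{2m+2k+1}}\right\}. \tag{5}
$$

Our lower bounds require

$$
\frac{LR}{\sigma^2}\le\tau_{k,m}\le\sqrt{\frac Tn}. \tag{6}
$$

This holds for all large $T$ when the other parameters are fixed. It also allows $\epsilon$ to grow with $T$ well past the point where compression dominates the rate.

**Theorem 2.** Let $k=\min\{p,m\}$ and assume (6). Every stationary $(p,m)$-method, with any $B_0$, satisfies

$$
\operatorname{Err}\gtrsim \frac{LR\,\tau_{k,m}}{T}.
$$

The proof uses a one-dimensional problem with convex sample losses and identical data distributions. Only the server makes errors, and it makes none in round $0$.

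Together, the two theorems give the optimal rate.

**Corollary 3.** Let $k=\min\{p,m\}$ and assume (6). Over all stationary $(p,m)$-methods,

$$
\inf\operatorname{Err}\asymp\frac{LR}T+\Big(\frac{LR\sigma}{nT}\Big)^{2/3}
+\Big(\frac{\epsilon^2}{n^{2k}}\Big)^{\frac1{2m+2k+1}}\Big(\frac{LR}T\Big)^{\frac{2m+2k}{2m+2k+1}} .
$$

CascadeEC$(k,m)$ attains this order with $B_0\le T$. Moreover, for fixed $L,R,\sigma,n,p,m$ and $T\to\infty$, the rate $O(T^{-2/3})$ is attainable in this class if and only if $\epsilon=O(T^{(m+k-1)/3})$.

Every additional stored error improves the exponent. Additional gradient differences improve it until $p=m$, and have no further effect on it. The cases $(k,m)=(1,2)$ and $(2,2)$ give the last two rows of Table 1.

### 4.2 Optimal Rate of STORM with Arbitrary Compensation

We now keep the message and update of STORM and drop the restriction (3). A **general rule** sets $e_t^{(i)}$ to any measurable function of the errors made by all nodes before round $t$. The function may depend on $t$ and $i$. We require only that it returns zero when all those errors are zero.

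**Theorem 4.** Assume (6) with $k=m=1$. For every $\gamma>0$, $\alpha\in(0,1]$, $B_0\ge1$ and every general rule, STORM satisfies

$$
\operatorname{Err}\gtrsim\frac{LR}T+\Big(\frac{LR\sigma}{nT}\Big)^{2/3}+\Big(\frac{L^4R^4\epsilon^2}{n^2T^4}\Big)^{1/5},
$$

with an absolute constant. This remains true if the only compressors allowed are the identity and rounding to a randomly shifted grid.

With suitable $\gamma,\alpha,B_0$, the reverse inequality holds both for the one-step rule $e_t^{(i)}=\delta_{t-1}^{(i)}$ and for ErrorCompensatedX with $\beta=1$.

The one-step rule here acts on the message $\mathscr A_t$. It differs from the Single Compensation baseline of Tang et al. (2021), which compresses $v_t$.

**Corollary 5.** Let $n=L=R=\sigma=1$ and $\epsilon=T^{2/3}$, with $T$ large. The right side of (1) is $O(T^{-2/3})$, but STORM has $\operatorname{Err}\gtrsim T^{-8/15}$ for every constant tuning and every general rule.

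For the tuning prescribed with (1), namely $\gamma=T^{-1/3}$ and $\alpha=8T^{-2/3}$, there is an instance satisfying Assumptions 1 and 2 on which

$$
\mathbb E\|\nabla f(x_t)\|^2\ge2^{-14}\qquad\text{for every } T^{2/3}\le t\le T.
$$

The proof of (1) takes the Lipschitz constant of the STORM message to be $2L$. As a function of its two query points, that message has Lipschitz constant of order $L/\alpha$. The conclusion that ErrorCompensatedX preserves the leading rate for *fixed* $\epsilon$ and $\sigma>0$ is nevertheless correct for $\beta=1$, by Theorem 4.

## 5 Conclusion and Remarks

For stationary variance reduced methods under bounded compression errors, the value of error memory depends on the rest of the algorithm. The STORM update stops at exponent $4/5$ however many errors are stored. With a linear two-step rule, a better update reaches $6/7$ and a better message reaches $8/9$. Each exponent is optimal in its class.

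The lower bounds concern constant coefficients and the average over all iterates. They do not cover time-varying schedules or other output rules. Theorem 2 uses errors that are correlated across rounds, and independent errors may permit better rates. Finally, our results measure the magnitude of compression errors and make no claim about the number of transmitted bits.

# Supplementary

We first derive the aggregated updating rule, then prove the theorems, and finally the corollaries.

## A General Form of the Updating Rule

Let $g_t$ and $d_t$ denote averages over the workers. Put $\delta_t=\delta_t^{(0)}+\frac1n\sum_{i\ge1}\delta_t^{(i)}$, define $e_t$ in the same way, and let $w=\delta-e$. Assumption 2 gives $\mathbb E\|\delta_t\|^2\le4\epsilon^2$. Write

$$
y_t=\nabla f(x_t),\qquad \zeta=g-y,\qquad \eta=d-(1-z)y,
$$

where $y_{-1}=0$. Substituting $C[\Delta]=\Delta-\delta$ at every node gives

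$$
q=g+\Lambda d-w=ay+\zeta+\Lambda\eta-w. \tag{7}
$$

Under rule (3) we have $De=(D-N)\delta$, so $w=(N/D)\delta$.

Both $\zeta$ and $\eta$ are martingale difference sequences. Independence across workers gives

$$
\mathbb E\|\zeta_t\|^2\le\frac{\sigma^2}n,\qquad
\mathbb E\|\eta_0\|^2\le\frac{\sigma^2}{nB_0},\qquad
\mathbb E\|\eta_t\|^2\le\frac{L^2}n\mathbb E\|x_t-x_{t-1}\|^2\quad(t\ge1). \tag{8}
$$

For a sequence $X$, set $\|X\|_T^2=\sum_{t<T}\mathbb E\|X_t\|^2$. The norms $\|P\|_1$, $\|P\|_2$ and $\|P\|_\infty$ refer to the coefficients of $P$. The triangle inequality gives $\|PX\|_T\le\|P\|_1\|X\|_T$. If $X$ is a martingale difference sequence, orthogonality gives $\|PX\|_T\le\|P\|_2\|X\|_T$.

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

All second moments are finite by induction on $t$. Smoothness gives

$$
f(x_{t+1})\le f(x_t)-\frac\gamma2\|y_t\|^2-\frac\gamma2(1-L\gamma)\|v_t\|^2+\frac\gamma2\|v_t-y_t\|^2 .
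$$

Since $L\gamma\le1/2$, summing yields

$$
\|y\|_T^2+\tfrac12\|v\|_T^2\le\frac{2R}\gamma+\|v-y\|_T^2. \tag{9}
$$

Let $I=M_\alpha^k$, $Q=M_\theta^{m-k}$, $J=(1-I)/(1-z)$ and $J'=(1-Q)/(1-z)$. Then $Ia=1$ and $I\Lambda=J$, so (7) gives

$$
v-y=-J'(1-z)y+QI\zeta+QJ\eta-QIN\delta. \tag{10}
$$

The coefficients of $I$ form the distribution of a sum of $k$ independent geometric variables. Each coefficient is at most $\alpha$, and the mean is at most $k/\alpha$. The coefficients of $J$ are the tail probabilities of this distribution. The same description applies to $Q$ and $J'$, with $J'=0$ when $k=m$. Therefore

$$
\|Q\|_1=1,\qquad\|I\|_2^2\le\alpha,\qquad\|J\|_2^2\le m/\alpha,\qquad\|J'\|_2^2\le\|J'\|_1\le m\tau .
$$

Also, $(1-z)M_\theta=\theta(1-zM_\theta)$, so $\|QIN\|_1\le\alpha^k(2\theta)^{m-k}$.

Split $(1-z)y$ into its entry at time $0$, which satisfies $\|y_0\|^2\le2LR$, and its later entries, which have norm at most $L\gamma\|v_{t-1}\|$. Then (10) has five terms, and (8) gives

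$$
\begin{aligned}
\tfrac15\|v-y\|_T^2\le{}&2m\tau LR+(m\tau L\gamma)^2\|v\|_T^2+\frac{\alpha\sigma^2T}n\\
&+\frac m{\alpha n}\Big(\frac{\sigma^2}{B_0}+L^2\gamma^2\|v\|_T^2\Big)+4\epsilon^2T\alpha^{2k}(2\theta)^{2(m-k)} .
\end{aligned}
$$

With the parameters of Algorithm 1, this implies

$$
\|v-y\|_T^2\le\tfrac25\|v\|_T^2+15mLR\tau+\frac{5\sigma^2T}{n^2\tau^2}+\frac{5\cdot4^m\epsilon^2T}{n^{2k}\tau^{2m+2k}} .
$$

Substitute this into (9), use $2R/\gamma=10mLR\tau$, and divide by $T$. ∎

### B.2 The hard instance and three lemmas

Let $\mu=L/2$ and $f(x)=\mu x^2/2$ on $\mathbb R$. Choose $x_0$ with $f(x_0)=R$. Then $y_t=\mu x_t$ and $y_0^2=LR$. Every worker uses the loss defined by $F(0;\xi)=0$ and

$$
F'(x;\xi)=\mu x+Z(x),\qquad Z(x)=\sigma\sin\!\Big(\frac{\omega\mu x}\sigma+\varphi\Big).
$$

Here $\xi=(\omega,\varphi)$, the phase $\varphi$ is uniform on $[0,2\pi]$, and $\omega$ is independent with density $1-|\omega|$ on $[-1,1]$.

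We have $0\le F''\le L$, $\mathbb EZ(x)=0$ and

$$
\mathbb E Z(x)Z(x')=\frac{\sigma^2}2\,\varrho\Big(\frac{\mu(x-x')}\sigma\Big),\qquad \varrho(s)=\frac{2(1-\cos s)}{s^2},\quad\varrho(0)=1 .
$$

Thus Assumption 1 holds. Moreover,

$$
0\le\varrho(s)\le1,\qquad1-\varrho(s)\ge\tfrac1{16}\min\{1,s^2\}. \tag{11}
$$

The last inequality follows from $\varrho(s)\le1-s^2/12+s^4/360$ for $|s|\le5/2$, and from $\varrho(s)\le4/s^2$ otherwise.

Define the formal power series

$$
S=\frac1{(1-z)(1+\mu zKa)},\qquad H=\frac{\mu zK}{1+\mu zKa},\qquad G=\Lambda H .
$$

They exist because the denominators have constant term one. We have $S_0=1$ and $H_0=G_0=0$. By (4), $y=y_0/(1-z)-\mu zKq$. Combining this with (7) gives

$$
y=y_0S+Hw-H\zeta-G\eta. \tag{12}
$$

The definitions also give two identities that hold for every method:

$$
aH=1-(1-z)S,\qquad H=1-(1-z)(S+G). \tag{13}
$$

We will show that fast convergence forces $S$ and $G$ to be small. By (13), the filter $H$ must then pass slowly varying inputs, including slowly varying compression errors.

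**Lemma 6.** Suppose that the error sequence is independent of the samples and that each $e_t$ is a function of earlier errors. Let $V_j=(H_j+G_j)^2+G_j^2$. Then $\mathbb Ey_t^2$ is at least each of

$$
\text{(a)}\ \ \mathbb E\big(y_0S_t+(Hw)_t\big)^2,\qquad
\text{(b)}\ \ \frac{\sigma^2}{4n}\sum_{s=1}^tH_{t-s}^2,
$$

$$
\text{(c)}\ \ \frac1{32n}\sum_{s=1}^tV_{t-s}\,\mathbb E\min\{\sigma^2,(y_s-y_{s-1})^2\}.
$$

*Proof.* Condition on the entire error sequence. The first two terms of (12) are then deterministic. The contributions of different rounds to the last two terms are martingale differences, so they are centered and orthogonal. This proves (a).

For $s\ge1$ and $j=t-s$, the contribution of round $s$ is

$$
-\frac1n\sum_{i=1}^n\Big[(H_j+G_j)Z_s^{(i)}(x_s)-G_jZ_s^{(i)}(x_{s-1})\Big].
$$

Put $\varrho_s=\varrho((y_s-y_{s-1})/\sigma)$. Given also the earlier samples, this contribution has variance

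$$
\frac{\sigma^2}{2n}\big[\varrho_sH_j^2+(1-\varrho_s)V_j\big].
$$

Since $V_j\ge H_j^2/2$, the bracket is at least $H_j^2/2$, which gives (b). Dropping its first term and applying (11) gives (c). ∎

**Lemma 7.** Let $r_0=1$, $\sum_{t=0}^hr_t^2\le\Gamma$ and $h\ge4\Gamma$. Then $r_t\le1/2$ for some $t\le4\Gamma$, and

$$
\sum_{t=1}^h(r_t-r_{t-1})^2\ge\frac1{16\Gamma}.
$$

*Proof.* If the first claim failed, the sum of squares would be at least $(\lfloor4\Gamma\rfloor+1)/4>\Gamma$. For a time $t$ as in that claim, Cauchy–Schwarz shows that the first $t$ squared increments sum to at least $1/(4t)$. ∎

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$. For a positive integer $\ell$, let $\psi^\ell$ be the sequence $\psi^\ell_t=\psi(t/\ell)$. For a polynomial $P=\sum_j\nu_j(1-z)^j$, put

$$
|P|_\ell=\sum_j|\nu_j|\ell^{-j}.
$$

**Lemma 8.** There is a constant $C_m\ge1$ with the following property. Let $\Gamma\ge1$, $\ell\ge C_m\Gamma$ and $\deg P\le m$. Then $P\psi^\ell$ is supported in $[1,2\ell]$ and $\|P\psi^\ell\|_\infty\lesssim|P|_\ell$. If $U=1-(1-z)r$ with $\sum_{t\le2\ell}r_t^2\le\Gamma$, then

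$$
\sum_{t\le2\ell}(UP\psi^\ell)_t^2\asymp\ell\,|P|_\ell^2. \tag{14}
$$

*Proof.* The support claim holds once $\ell\ge m+1$. For $j\le m+1$, Taylor's theorem gives, uniformly in $t$,

$$
\ell^j\big((1-z)^j\psi^\ell\big)_t=\psi^{(j)}(t/\ell)+O(1/\ell).
$$

This proves the bound on the maximum. It also shows, by Riemann sums, that the Gram matrix of the sequences $\ell^{j-1/2}(1-z)^j\psi^\ell$, $0\le j\le m+1$, converges to the Gram matrix of $\psi,\dots,\psi^{(m+1)}$ in $L^2(\mathbb R)$.

The limit is positive definite, because a nonzero compactly supported function cannot solve a nontrivial homogeneous linear differential equation with constant coefficients. Hence, for all $\ell$ above a threshold depending only on $m$,

$$
\|P\psi^\ell\|_2\asymp\sqrt\ell\,|P|_\ell,\qquad\|(1-z)P\psi^\ell\|_2\lesssim|P|_\ell/\sqrt\ell .
$$

By Cauchy–Schwarz, each entry of $r(1-z)P\psi^\ell$ up to time $2\ell$ has magnitude $\lesssim\sqrt{\Gamma/\ell}\,|P|_\ell$. The Euclidean norm of these entries is therefore $\lesssim\sqrt\Gamma\,|P|_\ell$. For $C_m$ large enough, this is at most $\frac12\|P\psi^\ell\|_2$, and the triangle inequality gives (14). ∎

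### B.3 Proof of Theorem 2

Write $\tau=\tau_{k,m}$ and $u=T\operatorname{Err}/(LR)$. We may assume that $u$ is finite. On the instance of Section B.2, every admissible compressor gives

$$
\|y\|_T^2\le uLR. \tag{15}
$$

In particular $u\ge1$. We must show that $u\gtrsim\tau$.

Suppose that $u\le c_*\tau$ for a small constant $c_*=c_*(m)\le1/81$, since otherwise we are done. Put

$$
h=\lfloor(T-1)/2\rfloor,\qquad W=81nu\tau,\qquad \ell_1=\lceil C_mW\rceil .
$$

By (6), $T\ge\tau^2\ge c_*^{-2}$ and $W\le81c_*n\tau^2\le81c_*T$. We can therefore fix $c_*$ so that

$$
u\le W\le n\tau^2,\qquad h\ge\max\{T/3,\ 8W,\ 2\ell_1\}.
$$

**Step 1: run the method without compression errors.** Lemma 6(a) and (15) give

$$
\|S\|_T^2\le u. \tag{16}
$$

By Markov's inequality, $\sum_{t<T}y_t^2\le2uy_0^2$ with probability at least $1/2$. On this event, Lemma 7 applied to $y/y_0$ gives $\sum_{s=1}^h(y_s-y_{s-1})^2\ge LR/(32u)$. Thus

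$$
\sum_{s=1}^h\mathbb E\min\{\sigma^2,(y_s-y_{s-1})^2\}\ge\frac12\min\Big\{\sigma^2,\frac{LR}{32u}\Big\}\ge\frac{LR}{2\tau},
$$

where the last step uses (6) and $32u\le\tau$.

Sum Lemma 6(c) over $t<T$ and keep the terms with $s\le h$ and $t-s\le h$. This gives

$$
uLR\ge\frac1{32n}\Big(\sum_{j\le h}V_j\Big)\sum_{s=1}^h\mathbb E\min\{\sigma^2,(y_s-y_{s-1})^2\}. \tag{17}
$$

Hence $\sum_{j\le h}G_j^2\le64nu\tau$. Together with (16), we obtain

$$
\sum_{j\le h}(S_j+G_j)^2\le W. \tag{18}
$$

By (13), the coefficients $H_j$ with $j\ge1$ are the negatives of the increments of $S+G$. Lemma 7 therefore gives

$$
\sum_{j\le h}H_j^2\ge\frac1{16W}. \tag{19}
$$

Summing Lemma 6(b) over the same terms as before yields

$$
uLR\ge\frac{\sigma^2h}{64nW}\gtrsim\frac{\sigma^2T}{n^2\tau^2}. \tag{20}
$$

The series $S$, $H$ and $G$ do not depend on the compressor, so (16), (18) and (19) remain available below.

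**Step 2: add slowly varying errors.** Let $\pi$ be a deterministic sequence with $\pi_0=0$ and $\|\pi\|_\infty\le\epsilon/2$. Let the workers transmit exactly, and let the server output $\Delta_t^{(0)}-(D\pi)_t$. This is admissible because $\|D\|_1\le2$. Now $w=N\pi$, so Lemma 6(a), (15) and (16) give

$$
\|HN\pi\|_T^2\le4uLR .
$$

Let $\chi\ne0$ be supported in $[1,2\ell]$, where $2\ell\le h$. Take

$$
\pi=\frac{\epsilon}{2\|\chi\|_\infty}\sum_{0\le i<\lfloor(T-1)/(2\ell)\rfloor}\pm\, z^{2\ell i}\chi .
$$

The shifted copies have disjoint supports, so every choice of signs is admissible. Averaging $\|HN\pi\|_T^2$ over the signs removes the cross terms and gives

$$
uLR\gtrsim\frac{\epsilon^2T}{\ell\,\|\chi\|_\infty^2}\sum_{t\le2\ell}(HN\chi)_t^2. \tag{21}
$$

The coefficients of $N$ in the basis $(1-z)^j$ sum to $N(0)=1$. Since $\deg N\le m$, it follows that $|N|_\ell\ge\ell^{-m}$.

*Case $p\ge m$.* Take $\ell=\ell_1$ and $\chi=\psi^{\ell_1}$. By (13) and (18), Lemma 8 applies with $(U,P)=(H,N)$. Then (21) gives

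$$
uLR\gtrsim\epsilon^2T\ell_1^{-2m}\gtrsim\epsilon^2T(n\tau^2)^{-2m}.
$$

*Case $p<m$.* Here $a$ is a polynomial of degree at most $p$ with $a(1)=1$. Apply (14) at scale $\ell_1$ twice: first with $(U,P)=(H,a)$, and then with $(U,P)=(aH,1)$. The second application is justified by (13) and (16). The two left sides coincide, so $|a|_{\ell_1}\lesssim1$.

Let $\ell_2=\lceil C_mu\rceil\le\ell_1$ and $\chi=a\psi^{\ell_2}$. Then

$$
\|\chi\|_\infty\lesssim|a|_{\ell_2}\le(\ell_1/\ell_2)^p|a|_{\ell_1}\lesssim(\ell_1/\ell_2)^p .
$$

We have $HN\chi=(aH)N\psi^{\ell_2}$. Lemma 8 with $(U,P)=(aH,N)$ and $\Gamma=u$, followed by (21), gives

$$
uLR\gtrsim\epsilon^2T\,\ell_2^{-2(m-p)}\ell_1^{-2p}\gtrsim\epsilon^2T\,\tau^{-2(m-p)}(n\tau^2)^{-2p}.
$$

In both cases,

$$
uLR\gtrsim\frac{\epsilon^2T}{n^{2k}\tau^{2m+2k}}. \tag{22}
$$

**Step 3: conclude.** Since $\tau>1$, it equals the second or third entry of (5). Accordingly, the final expression in (20) or in (22) equals $LR\tau$. Thus $u\gtrsim\tau$. ∎

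### B.4 Proof of Theorem 4

Put $\tau=\tau_{1,1}$. The rate in the theorem is within an absolute factor of $LR\tau/T$.

**Upper bound.** Use the parameters of CascadeEC$(1,1)$, whose message and update are those of STORM. The two rules have $D=1$, with $N=1-z$ and $N=(1-z)(1-(1-\alpha)z)$ respectively. Both satisfy $\|M_\alpha N\|_1\le2\alpha$. The proof of Theorem 1 therefore applies with its last term multiplied by four.

**Lower bound.** Define $u$, $h$ and $W$ as in Section B.3 with $m=1$, and again assume $u\le c_*\tau$. A general rule is inactive when there are no errors. Step 1 therefore applies unchanged and gives (16), (19) and (20).

For STORM,

$$
S_t=(1-\mu\gamma)^t,\qquad H+G=H/\alpha,\qquad H=\frac{\mu\gamma zM_\alpha}{1-(1-\mu\gamma)z}. \tag{23}
$$

If $\mu\gamma<1/(8u)$, then $S_t\ge1-t\mu\gamma>1/2$ for all $t\le4u$, contradicting (16) and Lemma 7. Hence $\mu\gamma\ge1/(8u)\ge1/\tau$.

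Let the workers transmit exactly. From round $1$ on, let the server round to a grid of spacing $2\epsilon$ with a fresh uniform shift. For every input, the error is uniform on $[-\epsilon,\epsilon]$; this is the classical dithering property (Schuchman, 1964). It remains uniform when we condition on all samples and all earlier errors. The errors are therefore independent of each other and of the samples, so Lemma 6 and (17) apply.

Put $\kappa=\mu\gamma\alpha\epsilon/2$, so that $\kappa\ge\alpha\epsilon/(2\tau)$. For $s\ge2$, each of $y_s$ and $y_s-y_{s-1}$ equals $\mu\gamma\alpha\delta_{s-1}$ plus a variable independent of $\delta_{s-1}$. Consequently,

$$
\Pr(|y_s|\ge\kappa)\ge\tfrac12,\qquad\Pr(|y_s-y_{s-1}|\ge\kappa)\ge\tfrac12. \tag{24}
$$

If $\kappa\ge\sigma$, then (24) and (6) give

$$
uLR\ge(T-2)\sigma^2/2\gtrsim TLR/\tau\ge LR\tau,
$$

as required. If $\kappa<\sigma$, combine (17), (19), (24) and $V_j\ge H_j^2/\alpha^2$ to obtain

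$$
uLR\ge\frac1{32n}\cdot\frac1{16W\alpha^2}\cdot\frac{(h-1)\kappa^2}2\gtrsim\frac{\epsilon^2T}{n^2\tau^4}.
$$

This is (22) with $k=m=1$, and Step 3 finishes the proof. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 3

The displayed rate is within a factor of three of $LR\tau_{k,m}/T$. Theorem 2 gives the lower bound. Theorem 1 with $\tau=\tau_{k,m}$ gives the upper bound, since $k\le p$. By (5) and (6),

$$
\frac{\sigma^2\tau}{LR}\le\frac{n^2\tau^4}T\le T,
$$

so $B_0\le T$.

Now fix all parameters other than $T$ and $\epsilon$. By (5), $\tau_{k,m}=O(T^{1/3})$ exactly when $\epsilon=O(T^{(m+k-1)/3})$. In that case, Theorem 1 gives the rate $O(T^{-2/3})$.

Otherwise, $\tau_{k,m}/T^{1/3}\to\infty$ along a subsequence. For a fixed method, $\operatorname{Err}$ is nondecreasing in the allowed error size. We may therefore decrease $\epsilon$, if necessary, until $\tau_{k,m}=\sqrt{T/n}$. For large $T$, Theorem 2 then gives

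$$
\operatorname{Err}\gtrsim\frac{LR}{T}\min\{\tau_{k,m},\sqrt{T/n}\},
$$

which is not $O(T^{-2/3})$. ∎

### C.2 Proof of Corollary 5

Substitution shows that the right side of (1) is $O(T^{-2/3})$. Here $\tau_{1,1}=T^{7/15}$, which satisfies (6). Theorem 4 gives $\operatorname{Err}\gtrsim T^{-8/15}$.

For the prescribed tuning, use the instance of Section B.2 and the compressor of Section B.4. Then $\kappa=2T^{-1/3}\le\sigma$ for large $T$, and $\kappa^2/\alpha=1/2$. By (23), for $1/(\mu\gamma)\le j\le1/\alpha$,

$$
\frac{H_j}\alpha=\mu\gamma\sum_{i=0}^{j-1}(1-\mu\gamma)^i(1-\alpha)^{j-1-i}
\ge(1-\alpha)^j\big(1-(1-\mu\gamma)^j\big)\ge\frac18 .
$$

For large $T$, there are at least $1/(2\alpha)$ such integers $j$, and each satisfies $t-j\ge2$ when $t\ge T^{2/3}$. Lemma 6(c) and (24) now give

$$
\mathbb Ey_t^2\ge\frac1{32}\cdot\frac1{2\alpha}\cdot\frac1{64}\cdot\frac{\kappa^2}2=2^{-14}. \qquad∎
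$$
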